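# THE INERTIAL NORMAL S-TYPE TSENG ALGORITHM AT THE CRITICAL STEP SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial normal S-type Tseng algorithm of Sahu and Singh solves variational inequalities with an $L$-Lipschitz operator using a step size $\mu<1/L$. We study the endpoint $\mu=1/L$, where its iterates need not approach the solution set. For solvable problems with a monotone and sequentially weakly continuous operator, we prove that the projected points still converge weakly to a solution, under an explicit condition on the parameters. Neither hypothesis on the operator can be dropped. Convergence can fail for a pseudo-monotone operator on $\mathbb R^4$, and weak convergence can fail for the gradient of a convex function on any infinite-dimensional Hilbert space. For the classical extragradient method with step size $1/L$ on solvable monotone equations, the averaged extrapolation points converge in finite dimension, but need not converge weakly in infinite dimension.

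**Mathematics Subject Classification.** 47J20, 47J25, 65K15.

**Keywords.** Variational inequality, Tseng's extragradient method, normal S-iteration, critical step size, pseudo-monotone mapping.

## 1. INTRODUCTION

Let $C$ be a nonempty closed convex subset of a real Hilbert space $X$ and let $A:X\to X$ be $L$-Lipschitz continuous. Equilibrium models, saddle point problems and optimality conditions all lead to the variational inequality problem of finding $p\in C$ such that

$$\langle Ap,x-p\rangle\ge0\quad\text{for all }x\in C. \tag{1.1}$$

We denote its solution set by $\Omega$. The extragradient method of Korpelevich [10] uses two projections per step. Tseng's method [16] uses one, and iterates the operator

$$Tz=Uz-\mu(AUz-Az),\qquad\text{where}\quad Uz=P_C(z-\mu Az). \tag{1.2}$$

The two methods coincide when $C=X$. If $A$ is monotone, $\Omega\ne\emptyset$ and $0<\mu<1/L$, Tseng's method converges weakly. Boţ, Csetnek and Vuong [4] extended this to pseudo-monotone, sequentially weakly continuous operators, and a relaxed inertial version was analysed in [5]. Sahu and Singh [14] combined (1.2) with inertia and the normal S-iteration of [13]:

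$$z_n=x_n+\alpha_n(x_n-x_{n-1}),\qquad y_n=(1-\beta_n)z_n+\beta_nTz_n,\qquad x_{n+1}=Ty_n. \tag{1.3}$$

They also assume $\mu<1/L$. However, their control of the inertia discards every term containing the usual factor $1-\mu^2L^2$. It relies instead on the factor $\beta_n(1-\beta_n)$ and on the Lipschitz constant $(1+\mu L)^2+\mu L$ of $T$. As a result, their parameter conditions do not degenerate at $\mu=1/L$. This suggests the following question.

*Does (1.3) still produce a sequence converging to a solution when $\mu=1/L$?*

The iterates themselves cannot serve, since $T=I$ when $C=X$ and $A=LI$. The natural candidates are the projected points $Uz_n$ and $Uy_n$, which the algorithm computes anyway. We call them *shadows*, as in the theory of the Douglas–Rachford method, where the analogous question was settled by Svaiter [15].

The closest earlier results are finite-dimensional and hold under a weak Minty condition. Diakonikolas, Daskalakis and Jordan [7, Thm. 3.2] treated $C=X$, $\mu=1/L$ and the iteration of $(I+T)/2$, and showed that cluster points of the shadows are solutions. Pethick, Latafat, Patrinos, Fercoq and Cevher [12, Thm. 3.1, Cor. 3.2] extended this to constrained problems and other relaxation parameters. They obtain convergence of the whole sequence only for step sizes strictly below $1/L$.

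In this paper we prove the following for $\mu=1/L$ and $\Omega\neq\emptyset$.

- Under a parameter condition implied by that of [14], the shadows converge weakly if $A$ is monotone and sequentially weakly continuous. In particular, they converge for every monotone problem in finite dimension (Theorem 3.5).
- For monotone equations in finite dimension, the Cesàro means of the shadows of the unrelaxed extragradient method converge (Theorem 3.6). These means are the usual output in complexity theory [11].
- For every choice of parameters satisfying condition (C1) below, the shadows and their means can fail to converge weakly for a convex gradient in infinite dimension (Theorem 4.3). They can also fail to converge for a pseudo-monotone operator on $\mathbb R^4$ (Theorem 4.4).

Section 2 collects definitions and lemmas. Section 3 states the algorithm and proves the convergence theorems. Section 4 contains the counterexamples.

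## 2. PRELIMINARIES

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, $P_C$ for the metric projection, and $t_+=\max\{t,0\}$. The Cesàro means of $\{u_n\}$ are the points $\frac1N\sum_{n=1}^Nu_n$.

**Definition 2.1.** An operator $A:X\to X$ is called

1. *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y$;
2. *pseudo-monotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$ for all $x,y$;
3. *nonexpansive* if it is $1$-Lipschitz;
4. *sequentially weakly continuous* if $x_n\rightharpoonup x$ implies $Ax_n\rightharpoonup Ax$.

**Lemma 2.2** (Minty's lemma, see [14, Lem. 2.6]). *Let $A$ be continuous and pseudo-monotone. A point $p\in C$ lies in $\Omega$ if and only if $\langle Ax,x-p\rangle\ge0$ for all $x\in C$. In particular, $\Omega$ is closed and convex.*

**Lemma 2.3** ([1]). *Let $\varphi_n,\delta_n\ge0$ satisfy $\varphi_{n+1}\le\varphi_n+\alpha_n(\varphi_n-\varphi_{n-1})+\delta_n$, where $\sum\delta_n<\infty$ and $0\le\alpha_n\le\alpha<1$. Then $\sum(\varphi_n-\varphi_{n-1})_+<\infty$ and $\{\varphi_n\}$ converges.*

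Part (a) of the next lemma is the equality case of the triangle inequality. Parts (b) and (c) are standard [3].

**Lemma 2.4.**

(a) *If $A$ is nonexpansive and $\|Ax-Ay\|=\|x-y\|$, then $A$ is affine on $[x,y]$.*

(b) *If $\chi$ is convex and $\nabla\chi$ is $\varepsilon$-Lipschitz, then $\chi(x)+\langle\nabla\chi(x),y-x\rangle\le\chi(y)-\frac1{2\varepsilon}\|\nabla\chi(x)-\nabla\chi(y)\|^2$.*

(c) *Let $\psi$ be proper, convex and lower semicontinuous. Its Moreau envelope $f(x)=\min_y\{\psi(y)+\frac12\|x-y\|^2\}$ is convex, has the same minimizers as $\psi$, and has a nonexpansive gradient. If $e\in\partial\psi(y)$, then $\nabla f(y+e)=e$.*

We also need a Lipschitz version of the familiar differential test for pseudo-monotonicity.

**Lemma 2.5.** *Let $A:\mathbb R^d\to\mathbb R^d$ be Lipschitz. If $\langle A'(x)\xi,\xi\rangle+|\langle Ax,\xi\rangle|\,\|\xi\|\ge0$ for almost every $x$ and all $\xi$, then $A$ is pseudo-monotone.*

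*Proof.* Fix a unit vector $\xi$ and put $\varphi(t)=\langle A(x+t\xi),\xi\rangle$. By Fubini's theorem, for almost every $x$ we have $\varphi(t)-\varphi(s)\ge-\int_s^t|\varphi|$ whenever $s<t$. By continuity this holds for every $x$. Hence $e^{-t}\varphi(t)$ is nondecreasing on each interval where $\varphi<0$. So $\varphi(0)\ge0$ implies $\varphi(t)\ge0$ for all $t\ge0$. □

## 3. MAIN RESULTS

Replacing $A$ by $A/L$ does not change $\Omega$. We therefore take $\mu=L=1$ and write

$$M=I-A,\qquad U=P_CM,\qquad T=A+MU,\qquad F=I-T=M-MU.$$

**Algorithm 3.1.** Let $A:X\to X$ be nonexpansive and let $x_0,x_1\in X$. For $n\ge1$ define

$$\begin{cases}z_n=x_n+\alpha_n(x_n-x_{n-1}), & u_n=Uz_n,\\ y_n=z_n-\beta_nFz_n, & w_n=Uy_n,\\ x_{n+1}=y_n-\gamma_nFy_n.\end{cases} \tag{3.1}$$

We use the following conditions.

(C1) $0\le\alpha_n\le\alpha<1$, $\ \beta_n,\gamma_n\in[0,1]$ and $\inf_n(\beta_n+\gamma_n)>0$.

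(C2) $\{\alpha_n\}$ is nondecreasing and
$$\kappa:=\inf_n\frac{\beta_n(1-\beta_n)}{(1+5\beta_n)^2}>\frac{\alpha(1+\alpha)}{(1-\alpha)^2}.$$

- For $\gamma_n=1$, Algorithm 3.1 is the scheme (1.3).
- For $\gamma_n=0$, it is the relaxed inertial method of [5]. If also $\alpha_n=0$, it is the constant-step method of [7, 12].
- For $\alpha_n=\beta_n=0$ and $\gamma_n=1$, it is Tseng's method. Here (C1) holds but (C2) does not.

Conditions (D1) and (D2) of [14], taken at $\mu L=1$, imply (C2). Indeed, (D2) gives $\alpha(1+\alpha)+\sigma\le\beta_n(1-\beta_n)/(50(1+\beta_n^2))$ for some $\sigma>0$. Thus $\alpha\le1/200$, and it remains to use $(1+5\beta_n)^2\le26(1+\beta_n^2)$.

The first proposition is essentially known [12, 14].

**Proposition 3.2.** *Let $A$ be nonexpansive and pseudo-monotone.*

(a) *We have $\langle Mx-My,x-y\rangle\ge\frac12\|Mx-My\|^2$. Moreover, $U$ is $2$-Lipschitz and $T$ is $5$-Lipschitz.*

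(b) *$\langle AUz,x-Uz\rangle\ge\langle Fz,x-Uz\rangle$ for $z\in X$ and $x\in C$.*

(c) *$\|z-\beta Fz-p\|^2\le\|z-p\|^2-\beta(1-\beta)\|Fz\|^2$ for $z\in X$, $p\in\Omega$ and $\beta\in[0,1]$.*

*Proof.* The inequality in (a) is the expansion of $\|Ax-Ay\|^2\le\|x-y\|^2$, and the Lipschitz bounds hold because $M$ is $2$-Lipschitz. Put $u=Uz$. Since $Fz-Au=Mz-u$, part (b) is the characterization of $u=P_CMz$.

By (b) and Lemma 2.2, $\langle Fz,u-p\rangle\ge0$. By (a), $\langle Fz,z-u\rangle\ge\frac12\|Fz\|^2$. Adding gives $\langle Fz,z-p\rangle\ge\frac12\|Fz\|^2$, which implies (c). □

At the critical step size, $T$ may have fixed points outside $\Omega$. The next proposition identifies their shadows and is the key to convergence.

**Proposition 3.3.** *Let $A$ be nonexpansive. Suppose that $A$ is monotone, or that $A$ is pseudo-monotone and $C=X$. If $Tz=z$, then $Uz=P_\Omega z$.*

*Proof.* Put $u=Uz$ and $e=z-u$. By Proposition 3.2(b), $u\in\Omega$. Since $Mz=Mu$, we have $Az=Au+e$. By Lemma 2.4(a), $A(u+se)=Au+se$ for $s\in[0,1]$.

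Let $p\in\Omega$, $h=p-u$ and $t\in(0,1]$. Then $u+th\in\Omega$. Put $a=A(u+th)-Au$. Nonexpansiveness at the points $u+th$ and $z$ gives $\|a-e\|\le\|th-e\|$, and hence

$$2t\langle h,e\rangle-2\langle a,e\rangle\le t^2\|h\|^2. \tag{3.2}$$

If $C=X$, then $a=0$, and letting $t\to0$ gives $\langle h,e\rangle\le0$.

If $A$ is monotone, then $\langle a,h\rangle=0$, because $u$ and $u+th$ both solve (1.1). Monotonicity at the points $u+th$ and $u+se$ gives $\langle a-se,th-se\rangle\ge0$. Dividing by $s$ and letting $s\to0$, we get $\langle a,e\rangle\le-t\langle h,e\rangle$. Then (3.2) yields $4\langle h,e\rangle\le t\|h\|^2$, so again $\langle h,e\rangle\le0$.

In both cases $\langle p-u,z-u\rangle\le0$ for all $p\in\Omega$. □

The inertia is handled by the argument of Alvarez and Attouch [1], with the Lipschitz constant of $T$ entering as in [14].

**Proposition 3.4.** *Let $A$ be nonexpansive and pseudo-monotone, let $\Omega\ne\emptyset$, and assume (C1) and (C2). Then $\sum\|x_{n+1}-x_n\|^2<\infty$, $\sum\|Fz_n\|^2<\infty$, and $\ell(p):=\lim_n\|x_n-p\|^2$ exists for every $p\in\Omega$.*

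*Proof.* Put $\varphi_n=\|x_n-p\|^2$ and $\delta_n=\|x_n-x_{n-1}\|^2$. Applying Proposition 3.2(c) twice and expanding $\|z_n-p\|^2$, we get

$$\varphi_{n+1}\le\varphi_n+\alpha_n(\varphi_n-\varphi_{n-1})+\alpha_n(1+\alpha_n)\delta_n-\beta_n(1-\beta_n)\|Fz_n\|^2. \tag{3.3}$$

Both $y_n$ and $Ty_n$ lie within $(1+5\beta_n)\|Fz_n\|$ of $z_n$, and hence so does $x_{n+1}$. Therefore

$$\beta_n(1-\beta_n)\|Fz_n\|^2\ge\kappa\|x_{n+1}-z_n\|^2\ge\kappa(1-\alpha_n)(\delta_{n+1}-\alpha_n\delta_n).$$

Let $\Gamma_n=\varphi_n-\alpha_n\varphi_{n-1}+\alpha_n[1+\alpha_n+\kappa(1-\alpha_n)]\delta_n$. Since $\{\alpha_n\}$ is nondecreasing, the last two inequalities give

$$\Gamma_{n+1}-\Gamma_n\le-[\kappa(1-\alpha)^2-\alpha(1+\alpha)]\,\delta_{n+1}.$$

Thus $\varphi_n\le\alpha\varphi_{n-1}+\Gamma_1$, so $\{\varphi_n\}$ is bounded and $\{\Gamma_n\}$ is bounded below. Hence $\sum\delta_n<\infty$. The other assertions follow from (3.3) and Lemma 2.3. □

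We can now answer the question for monotone operators.

**Theorem 3.5.** *Let $A$ be nonexpansive, let $\Omega\ne\emptyset$, and assume (C1) and (C2). Suppose that one of the following holds:*

(i) *$A$ is monotone and sequentially weakly continuous;*

(ii) *$A$ is monotone and bounded subsets of $C$ are relatively compact;*

(iii) *$C=X$, and $A$ is pseudo-monotone and sequentially weakly continuous.*

*Then $\{u_n\}$ and $\{w_n\}$ converge weakly to the unique minimizer of $\ell$ on $\Omega$. In case (ii) the convergence is strong.*

*Proof.* By Propositions 3.2 and 3.4, the sequences $\{z_n\}$ and $\{u_n\}$ are bounded, and $z_n-x_n$, $w_n-u_n$ and $Fz_n=Mz_n-Mu_n$ tend to zero. Let $u$ be a weak cluster point of $\{u_n\}$, and choose a subsequence with $u_{n_k}\rightharpoonup u$ and $z_{n_k}\rightharpoonup z$.

First, $u\in\Omega$. If $A$ is monotone, then for $x\in C$,

$$\langle Ax,x-u_n\rangle\ge\langle Au_n,x-u_n\rangle\ge\langle Fz_n,x-u_n\rangle\to0,$$

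and Lemma 2.2 applies. In case (iii), $Au_n=Fz_n\to0$, so $Au=0$.

Next, $Mz=Mu$. In cases (i) and (iii) this follows from weak continuity. In case (ii), $u_{n_k}\to u$, so $Mz_{n_k}\to Mu$. Then

$$\tfrac12\|Mz_{n_k}-Mz\|^2\le\langle Mz_{n_k}-Mz,z_{n_k}-z\rangle\to0.$$

It follows that $Uz=P_CMu=u$ and $Fz=0$. By Proposition 3.3, $u=P_\Omega z$. On the other hand,

$$\ell(p)=\lim_k\|z_{n_k}-z\|^2+\|z-p\|^2\quad\text{for all }p\in\Omega.$$

So $u$ is the unique minimizer of $\ell$ on $\Omega$, whichever subsequence was chosen. □

Without relaxation the shadows may cycle. If $C=X=\mathbb R^2$ and $A$ is the rotation by $\pi/2$, then $T=-A$. The proof of the next theorem shows that, for monotone equations in finite dimension, such cycles of length four are the only obstruction on average.

**Theorem 3.6.** *Let $C=X$ be finite-dimensional, and let $A$ be monotone and nonexpansive with $\Omega\neq\emptyset$. Let $z_{n+1}=Tz_n$ and $u_n=Uz_n$. Then there is $q\in\Omega$ such that*

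$$\frac1N\sum_{n=1}^N\Big\|\frac{u_n+u_{n+2}}2-q\Big\|\to0.$$

*In particular, the Cesàro means of $\{u_n\}$ converge to $q$.*

*Proof.* By Proposition 3.2(c), $\ell(p)=\lim\|z_n-p\|^2$ exists for $p\in\Omega$. It equals $\|z-p\|^2$ for every cluster point $z$ of $\{z_n\}$, so it has a unique minimizer $q$ on $\Omega$.

Let $\nu$ be a weak limit of a subsequence of the empirical measures $\frac1N\sum_{n\le N}\delta_{z_n}$. Then $\nu$ is $T$-invariant. Its support $\Sigma$ consists of cluster points and satisfies $T\Sigma\subset\Sigma$. It suffices to prove that $Uz+UT^2z=2q$ for $z\in\Sigma$.

For $z\in X$ write

$$z^i=T^iz,\quad e^i=Az^i,\quad u^i=z^i-e^i,\quad d^i=Au^i=z^i-z^{i+1},\quad f=e^1-e^0.$$

For $p\in\Omega$ we have the identities

$$\begin{aligned}\|z^0-p\|^2-\|z^1-p\|^2&=2\langle d^0,u^0-p\rangle+\big(\|e^0\|^2-\|e^0-d^0\|^2\big),\\ \|e^0\|^2-\|e^1\|^2&=-2\langle f,d^0\rangle+\big(\|e^0-d^0\|^2-\|e^1-d^0\|^2\big).\end{aligned}$$

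The second underlies the known monotonicity of $\|Az_n\|$ [6, 8]. The four terms on the right are nonnegative, by monotonicity at the pairs $(u^0,p)$ and $(z^1,z^0)$ and nonexpansiveness at the pairs $(z^0,u^0)$ and $(z^1,u^0)$. The left sides have $\nu$-integral zero. Hence all four terms vanish on $\Sigma$.

Fix $z\in\Sigma$. We obtain

$$\langle f,d^0\rangle=0,\qquad\langle e^1,d^0\rangle=\tfrac12\|d^0\|^2,\qquad\langle e^1,f\rangle=\tfrac12\|f\|^2.$$

Also, $A$ is affine on $[z^1,u^1]$ by Lemma 2.4(a). Monotonicity at the points $z^1-te^1$ and $z^0$ therefore reads $\langle f-t(e^1-d^1),-d^0-te^1\rangle\ge0$. Dividing by $t$ and letting $t\to0$, we get

$$2\langle d^0,d^1\rangle\le\|d^0\|^2-\|f\|^2. \tag{3.4}$$

Now $\int Fz\,d\nu=0$, and $\langle Fz,Uz-p\rangle=0$ on $\Sigma$. So the function $\langle Fz-Fz',Uz-Uz'\rangle$ has integral zero with respect to $\nu\otimes\nu$. It is nonnegative because $F=AU$, and hence it vanishes on $\Sigma\times\Sigma$. Taking $z'=z^1$ and using $u^1-u^0=-d^0-f$ gives $\|d^0\|^2=\langle d^1,d^0+f\rangle$. Together with (3.4), this yields

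$$\|d^1-f\|^2\le\|d^1\|^2-\|d^0\|^2.$$

The right side has integral zero, so both sides vanish on $\Sigma$. Thus, for all $i\ge0$,

$$e^{i+1}-e^i=d^{i+1},\qquad\|d^{i+1}\|=\|d^i\|,\qquad\langle d^i,d^{i+1}\rangle=0.$$

Monotonicity at $(z^2,z^0)$ gives $\langle d^1+d^2,d^0+d^1\rangle\le0$, which forces $d^2=-d^0$. Consequently $\|e^2-e^0\|=\|z^2-z^0\|$. Since $u^2-u^0=-2d^1$, we also have $\|d^2-d^0\|=\|u^2-u^0\|$. So $A$ is affine on $[z^0,z^2]$ and on $[u^0,u^2]$.

The midpoint $\bar z=(z^0+z^2)/2$ therefore satisfies $U\bar z=(u^0+u^2)/2$ and $F\bar z=(d^0+d^2)/2=0$. By Proposition 3.3, $U\bar z=P_\Omega\bar z$. Finally, $\|\bar z-p\|^2=\ell(p)-\frac14\|z^0-z^2\|^2$ for $p\in\Omega$, so $P_\Omega\bar z=q$. □

**Remark 3.7.** The step size $1/L$ is critical from both sides.

For $\mu>1/L$, take $X=C=\mathbb R$, $A=LI$ and $x_0=x_1=1$. Then $T$ is multiplication by $1-\mu L+\mu^2L^2>1$, and the shadows are unbounded under (C1).

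For $\mu<1/L$, we have $\|Fz\|\ge(1-\mu L)\|z-Uz\|$. So $u_n-x_n\to0$ in the setting of Proposition 3.4. Proposition 3.2(b) and Opial's lemma then give weak convergence whenever $A$ is monotone or $X$ is finite-dimensional. Under (C1) and (C2), any smaller step size therefore restores convergence in both examples below.

## 4. COUNTEREXAMPLES

In this section, the parameters are arbitrary sequences satisfying (C1). The operators we construct depend on these sequences. In both examples the iterates are led along a polygonal path by pushes of rapidly decreasing strength. The use of slow motion along a prescribed path goes back to the examples of Baillon [2] and Hundal [9] on the failure of norm convergence.

Let $H$ be a Hilbert space, $O\subset H$ an open set and $b_0\in O$. The *orbit* of a map $G:H\to H$ consists of the points $x_n,y_n,z_n$ given by (3.1), with $G$ in place of $F$ and $x_0=x_1=b_0$. If $G$ is continuous, a uniformly small change of $G$ changes any fixed finite part of the orbit only slightly.

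**Lemma 4.1.** *Let $G:H\to H$ and $g:H\to[0,1]$ be Lipschitz. Suppose that the orbit of $G$ lies in $O$ and converges to $a$. Let $b\ne a$, $[a,b]\subset O$ and $m=(a-b)/\|a-b\|$. Let $m'$ be a unit vector with $\langle m',m\rangle\ge0$. Assume that, on a neighbourhood of $[a,b]$,*

(i) *$G(\zeta)=h(\zeta)m'$, where $h\ge0$ and $h(\zeta)=0$ whenever $\langle m',\zeta-a\rangle\le0$;*

(ii) *$g(\zeta)>0$ if and only if $\langle m,\zeta-b\rangle>0$.*

*Then, for all small $c>0$, the orbit of $G+cg\,m$ lies in $O$ and converges to a point $a(c)$ with $\langle m,a(c)-b\rangle\le0$. Moreover, $a(c)\to b$ as $c\to0$.*

*Proof.* Choose $r>0$ so that the $2r$-neighbourhood of $[a,b]$ lies in $O$ and satisfies (i) and (ii). Let $W$ be the $r$-neighbourhood, and let $\Lambda$ be a Lipschitz constant of $G$. Take $\delta>0$ with $\delta':=\delta/(1-\alpha)<r$.

There is $N$ such that, for all small $c\le\delta$, the new orbit lies in $O$ up to $x_N$ and satisfies $\|x_N-a\|<\delta$ and $\|x_N-x_{N-1}\|<\delta$. Continue it from there with the map $\tilde hm'+c\tilde gm$, where $\tilde h,\tilde g$ equal $h,g$ on $W$ and vanish elsewhere. Then $x_n=\xi_n-s_nm'-t_nm$, where $s_n=t_n=0$ for $n=N-1,N$ and

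$$\begin{aligned}\xi_{n+1}-\xi_n&=\alpha_n(\xi_n-\xi_{n-1}),\\ s_{n+1}-s_n&=\alpha_n(s_n-s_{n-1})+\sigma_n,&\sigma_n&=\beta_n\tilde h(z_n)+\gamma_n\tilde h(y_n),\\ t_{n+1}-t_n&=\alpha_n(t_n-t_{n-1})+\tau_n,&\tau_n&=c\beta_n\tilde g(z_n)+c\gamma_n\tilde g(y_n).\end{aligned}$$

The sequence $\{\xi_n\}$ converges, and $\|\xi_n-a\|\le\delta'$ for $n\ge N$. The sequences $\{s_n\}$ and $\{t_n\}$ are nondecreasing. Each $\zeta\in\{z_n,y_n\}$ has the form $\xi_{n+1}-sm'-tm$ with $s\in[s_n,s_{n+1}]$ and $t\in[t_n,t_{n+1}]$. Since $\langle m',m\rangle\ge0$,

$$\langle m',\zeta-a\rangle\le\delta'-s_n,\qquad\langle m,\zeta-b\rangle\le\|a-b\|+\delta'-t_n.$$

By (i), comparing $\zeta$ with $\zeta-\delta'm'$, we have $\sigma_n\le2\Lambda\delta'$. Moreover, $\sigma_n=0$ once $s_n\ge\delta'$. So the increments of $s_n$ never exceed $2\Lambda\delta'/(1-\alpha)$, and they decay geometrically after $s_n$ reaches $\delta'$. The same reasoning applies to $t_n$, with $\tau_n\le2\delta$. This gives

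$$s_n\le\delta'+\frac{2\Lambda\delta'}{(1-\alpha)^2},\qquad t_n\le\|a-b\|+\delta'+\frac{2\delta}{(1-\alpha)^2}.$$

Hence the continued orbit converges and stays within $K\delta$ of $[a,b]$, where $K$ depends only on $\alpha$ and $\Lambda$. If $K\delta<r$, it stays in $W$ and is therefore the orbit of $G+cg\,m$.

Since $\tau_n\le t_{n+1}-t_n\to0$, condition (C1) gives $g(a(c))=0$. By (ii), $\langle m,a(c)-b\rangle\le0$, and so $\|a(c)-b\|\le2K\delta$. □

We apply this lemma repeatedly. Put $G_0=0$ and $a_0=b_0$. At stage $j\ge1$ we choose $b_j\ne a_{j-1}$, put $m_j=(a_{j-1}-b_j)/\|a_{j-1}-b_j\|$, and choose a Lipschitz function $g_j:H\to[0,1]$, subject to the following conditions.

(S1) $g_j(\zeta)=0$ whenever $\langle m_j,\zeta-b_j\rangle\le0$, and $g_j>0$ at all other points of some neighbourhood of $[a_{j-1},b_j]$.

(S2) $[a_{j-1},b_j]\subset O$, the functions $g_1,\dots,g_{j-2}$ vanish near this segment, and $\langle m_{j-1},m_j\rangle\ge0$ if $j\ge2$.

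Lemma 4.1 then applies to $G_{j-1}$ with $m'=m_{j-1}$, or with $m'=m_1$ if $j=1$. Its hypothesis (i) holds because $\langle m_{j-1},a_{j-1}-b_{j-1}\rangle\le0$. So, for small $c_j>0$, the orbit of $G_j=G_{j-1}+c_jg_jm_j$ lies in $O$ and converges to a point $a_j$ as close to $b_j$ as we wish.

**Lemma 4.2.** *Suppose that this construction is continued indefinitely, with each $c_j$ sufficiently small in terms of the preceding choices. Then the orbit of $G=\sum_jc_jg_jm_j$ lies in $\overline O$, and there are integers $N_j\ge j$ such that*

$$\frac1{N_j}\sum_{n=1}^{N_j}\big(\|x_n-b_j\|+\|y_n-b_j\|+\|z_n-b_j\|\big)<\frac1j. \tag{4.1}$$

*Proof.* Arrange that $3\|a_j-b_j\|<1/j$. Then the orbit of $G_j$ satisfies (4.1) for some $N_j\ge j$. So does the orbit of every map within some uniform distance $\varepsilon_j>0$ of $G_j$. Require $c_i\le2^{-i}\min\{1,\varepsilon_1,\dots,\varepsilon_{i-1}\}$ for every $i$. Then the orbit of $G$ satisfies (4.1) for all $j$. It lies in $\overline O$ because it is the termwise limit of the orbits of the maps $G_j$. □

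The first example shows that weak continuity cannot be dropped from Theorem 3.5, and that Theorem 3.6 fails in infinite dimension.

**Theorem 4.3.** *Let $X$ be infinite-dimensional and assume (C1). There are a convex function $f:X\to\mathbb R$, with nonexpansive gradient and with a minimizer, and a starting point $x_0=x_1$ with the following property. For $A=\nabla f$ and $C=X$, neither $\{u_n\}$ nor $\{w_n\}$ converges weakly, and neither do their Cesàro means.*

*Proof.* Write $X=\mathbb R^2\times H$ and identify $H$ with $\{0\}\times H$.

**Step 1: the path.** Let $t_0=0$ and $t_j=\sum_{i\le j}1/i$. Choose unit vectors $\eta_j\in H$ with $\langle\eta_i,\eta_j\rangle=e^{-(t_i-t_j)^2/2}$. For instance, take the normalized functions $e^{-(\cdot-t_j)^2}$ in an isometric copy of $L^2(\mathbb R)$. Put

$$V_j=\operatorname{span}\{\eta_0,\dots,\eta_j\},\qquad r_j=5\exp\Big(-\tfrac12\sum_{i=1}^ji^{-2}\Big)>2,\qquad O=\{\zeta:\|\zeta\|>2\}.$$

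Start at $b_0=6\eta_0$, and at stage $j$ take

$$b_j=\langle a_{j-1},\eta_j\rangle\eta_j,\qquad g_j(\zeta)=\frac{\langle m_j,\zeta\rangle_+}{\max\{1,\|\zeta\|\}}.$$

Then $m_j\perp b_j$ and $a_j\in V_j$. We maintain the conditions

$$\begin{gathered}\langle a_{j-1},\eta_j\rangle>r_j,\qquad\langle a_{j-1}-b_j,\eta_i\rangle<0\quad(i>j),\\ \langle m_l,a_{j-1}\rangle<0\quad(l\le j-2),\qquad\langle m_{j-1},a_{j-1}-b_j\rangle>0\quad(j\ge2).\end{gathered} \tag{4.2}$$

Together with the same conditions at earlier stages, they imply (S1) and (S2).

Suppose first that $a_{j-1}=b_{j-1}$, as is the case for $j=1$. The first, third and fourth conditions follow from the earlier stages and the choice of $b_0$. The second holds because, for $i>j$,

$$\frac{\langle b_{j-1}-b_j,\eta_i\rangle}{\langle\eta_j,\eta_i\rangle}=\|b_j\|\big(e^{-(t_i-t_j)/j}-1\big)\le\|b_j\|\big(e^{-1/(j(j+1))}-1\big)<0.$$

The functionals $\langle\cdot,\eta_i\rangle/\langle\eta_j,\eta_i\rangle$, $i>j$, take values in $(0,1]$ at $\eta_0,\dots,\eta_j$, so they are uniformly bounded on $V_j$. Therefore (4.2) persists for all $a_{j-1}\in V_{j-1}$ close to $b_{j-1}$, and the construction can be continued.

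Apply Lemma 4.2 with $\sum c_j\le1/16$, and put $\chi(\zeta)=\frac12\sum_jc_j\langle m_j,\zeta\rangle_+^2$. This function is convex and its gradient is $\frac1{16}$-Lipschitz. Moreover, $G(\zeta)=\nabla\chi(\zeta/\|\zeta\|)$ on $\overline O$, and

$$\langle\nabla\chi(\zeta),\zeta\rangle=2\chi(\zeta),\qquad\|\nabla\chi(\zeta)\|^2\le\chi(\zeta)/8. \tag{4.3}$$

**Step 2: an oscillating coordinate.** Choose $j_1<j_2<\cdots$ so that the vectors $\eta_{j_l}$ have mutual distances at least $1$. On the unit sphere $S$ of $H$ define

$$\lambda(\eta)=\tfrac12\min\Big\{1,\inf_l\|\eta-\eta_{j_{2l}}\|\Big\},\qquad\phi(\eta)=\Big(\lambda(\eta),\sqrt{1-4\chi(\eta)-\lambda(\eta)^2}\Big)\in\mathbb R^2.$$

The radicand is at least $5/8$ and is $\frac34$-Lipschitz. Since $\frac14+\frac9{40}<\frac12$, we have

$$\|\phi(\eta)-\phi(\eta')\|^2\le\tfrac12\|\eta-\eta'\|^2,\qquad\|\phi(\eta)\|^2+4\chi(\eta)=1. \tag{4.4}$$

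**Step 3: the function.** Write $\chi,\phi,d$ for $\chi(\eta),\phi(\eta),\nabla\chi(\eta)$, and use primes for the values at $\eta'\in S$. For $\eta\in S$ and $t\ge1$ define affine functions on $X$ by

$$\psi_\eta(v,\xi)=\chi+\langle d,\xi-\eta\rangle+\tfrac12\|d\|^2,\qquad\psi_{\eta,t}(v,\xi)=2\chi-\langle\phi,v-\phi\rangle+t(\langle\eta,\xi\rangle-1).$$

Let $\psi$ be the supremum of these functions and of $0$. All of them are nonpositive at the origin, by (4.3) and (4.4). So $\psi$ is proper and is minimized there.

At the point $(\phi',\eta')$, Lemma 2.4(b), (4.3) and (4.4) give

$$\begin{aligned}\psi_\eta&\le\chi'-8\|d-d'\|^2+\tfrac12\|d\|^2\le\chi'+\|d'\|^2\le2\chi',\\ \psi_{\eta,t}&=2\chi'+\tfrac12\|\phi-\phi'\|^2-\tfrac t2\|\eta-\eta'\|^2\le2\chi'.\end{aligned}$$

So every $\psi_{\eta',t}$ attains the supremum at this point, and $(-\phi',t\eta')\in\partial\psi(\phi',\eta')$.

Next, note that $\langle\eta,d'\rangle\ge2\chi'-\frac14\|\eta-\eta'\|^2-\|d'\|^2$. At the point $(\phi',\eta'-d')$ we therefore have

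$$\begin{aligned}\psi_\eta&\le\chi'-8\|d-d'\|^2+\tfrac12\|d-d'\|^2-\tfrac12\|d'\|^2\le\chi'-\tfrac12\|d'\|^2,\\ \psi_{\eta,t}&\le2\chi'+\tfrac{1-t}4\|\eta-\eta'\|^2-\tfrac{15t}8\chi'\le\tfrac18\chi'\le\chi'-\tfrac12\|d'\|^2.\end{aligned}$$

So $\psi_{\eta'}$ attains the supremum there, and $(0,d')\in\partial\psi(\phi',\eta'-d')$.

Let $f$ be the Moreau envelope of $\psi$. By Lemma 2.4(c), for $\eta\in S$ and $r\ge2$,

$$\nabla f(0,r\eta)=(-\phi(\eta),(r-1)\eta),\qquad\nabla f(\phi(\eta),\eta)=(0,\nabla\chi(\eta)).$$

Thus $U(0,r\eta)=(\phi(\eta),\eta)$, and $F=G$ on $\overline O$. So Algorithm 3.1 started at $b_0$ follows the orbit of $G$.

The first coordinate of $u_n$ is $\lambda(z_n/\|z_n\|)$. By (4.1), its mean over $n\le N_{j_l}$ tends to $0$ along even $l$ and to $1/2$ along odd $l$. The same holds for $w_n$. □

The second example shows that monotonicity cannot be replaced by pseudo-monotonicity in Theorem 3.5(i) or (ii). Its operator satisfies all the operator assumptions of [14].

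**Theorem 4.4.** *Let $X=\mathbb R^4$ and $C=\mathbb R\times\{0\}^3$, and assume (C1). There are a nonexpansive operator $A$, pseudo-monotone on all of $\mathbb R^4$ and with $\Omega\ne\emptyset$, and a starting point $x_0=x_1$ with the following property. None of $\{x_n\}$, $\{u_n\}$, $\{w_n\}$ converges, and neither do their Cesàro means.*

*Proof.* Write points as $x=(v,\zeta)$ with $\zeta=(\zeta_1,\zeta_2,\zeta_3)\in H=\mathbb R^3$, and directions as $\xi=(\xi_0,\xi')$ with $\xi'=(\xi_1,\xi_2,\xi_3)$. Let $B\subset H$ be the closed unit ball centred at $(1,0,0)$. Put

$$k=\tfrac1{100},\qquad\mathbf e=(1,k,0,0),\qquad s=\langle\mathbf e,x\rangle=v+k\zeta_1,\qquad\rho=\operatorname{dist}(\zeta,B).$$

**Step 1: a base operator.** Let $\pi(s)$ be the projection of $s$ onto $[-2k,2k]$, and define

$$\Phi=\tfrac12s+\tfrac12\pi(s)(1-k\rho)_+,\qquad A_0x=x-\Phi\mathbf e-\tfrac12(0,\zeta-P_B\zeta)-(0,80,0,0).$$

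This operator is Lipschitz. Put $\sigma=\xi_0+k\xi_1$, $\nu=\nabla\rho$ and $R=(I-P_B)'$. Almost everywhere,

$$A_0'(x)\xi=\xi-\big(\Phi_s\sigma+\Phi_\rho\langle\nu,\xi'\rangle\big)\mathbf e-\tfrac12(0,R\xi'), \tag{4.5}$$

where the partial derivatives satisfy $\frac12\le\Phi_s\le1$ and $|\Phi_\rho|\le k^2$, and $\nu\nu^{\mathsf T}\preceq R\preceq I$. We claim that, almost everywhere,

$$\langle A_0'(x)\xi,\xi\rangle+|\langle A_0x,\xi\rangle|\,\|\xi\|\ge\tfrac14k^3\min\{1,\|\zeta\|^2\}\,\|\xi\|^2. \tag{4.6}$$

Expanding (4.5) gives

$$\langle A_0'(x)\xi,\xi\rangle\ge(1-\Phi_s)\xi_0^2-\xi_0\big(2k\Phi_s\xi_1+\Phi_\rho\langle\nu,\xi'\rangle\big)+0.4\|\xi'\|^2. \tag{4.7}$$

If $|s|>2k$ or $\rho\ge1$, then $1-\Phi_s\ge k/2$. The middle term of (4.7) has modulus at most $3k|\xi_0|\|\xi'\|\le\frac k4\xi_0^2+9k\|\xi'\|^2$, and (4.6) follows.

Now let $|s|<2k$ and $\rho<1$, so that $1-\Phi_s=k\rho/2$. Write $A_0x=(p_0,-p_1,p_2,p_3)$. Since $\|\zeta-(1,0,0)\|\le1+\rho$, we have $\|\zeta\|^2\le2\zeta_1+3\rho$. Hence

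$$p_0=-k\zeta_1+\tfrac12ks\rho\le-\tfrac k2\|\zeta\|^2+2k\rho.$$

Also $76\le p_1\le84$, and both $(p_2,p_3)$ and $(\nu_2,\nu_3)$ have norm at most $\|\zeta\|$. Put $t=(2k\Phi_s+\Phi_\rho\nu_1)/p_1$. The numerator lies in $[k,3k]$, so $k^2\le t\le k/20$.

Substitute $p_1\xi_1=p_0\xi_0+p_2\xi_2+p_3\xi_3-\langle A_0x,\xi\rangle$ into the middle term of (4.7). The left side of (4.6) is then at least

$$\begin{aligned}&\big(\tfrac12k\rho-tp_0\big)\xi_0^2-2t\|\zeta\|\,|\xi_0|\,\|\xi'\|+0.4\|\xi'\|^2\\ &\qquad\ge\big(\tfrac12tk-5t^2\big)\|\zeta\|^2\xi_0^2+0.2\|\xi'\|^2\ge\tfrac14k^3\|\zeta\|^2\xi_0^2+0.2\|\xi'\|^2.\end{aligned}$$

This proves (4.6).

**Step 2: the path.** Let $O=\{\zeta\in\operatorname{int}B:\zeta_1<1\}$. Consider the arc $\zeta_1^2+\zeta_2^2=1$, $\zeta_2>0$, $0.6\le\zeta_1\le0.8$, whose length is less than $1$. We call $\zeta_3$ the height.

We define a polygon $b_0,b_1,\dots$ in $O$ that sweeps back and forth above this arc. In sweep $l\ge1$, the vertices lie above the points dividing the arc into $Q=16^{l+1}$ equal parts. Their heights decrease in equal steps from $4^{-l}$ to $4^{-l}/2$. A vertical edge then descends to height $4^{-l-1}$, and the next sweep starts there in the opposite direction.

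Put $d_j=b_{j-1}-b_j$. Let $I_j$ be the range of $\zeta_1$ on $[b_{j-1},b_j]$, and let $K_j$ be the closure of the part of the polygon from $b_{j+1}$ onwards. We claim that

$$\langle d_j,d_{j+1}\rangle>0,\qquad\langle d_j,b_j\rangle>0,\qquad\langle d_j,\zeta-b_j\rangle<0\quad(\zeta\in K_j,\ \zeta_1\in I_j). \tag{4.8}$$

The first inequality holds because all edges descend and consecutive chords of a sweep have positive inner product. The other two are immediate for a vertical edge.

For an edge of sweep $l$, the horizontal part of $d_j$ is a chord of length at most $1/Q$, and its vertical part is $4^{-l}/(2Q)$. Hence

$$\langle d_j,b_j\rangle\ge-\frac1{2Q^2}+\frac{16^{-l}}{4Q}>0.$$

A point $\zeta\in K_j$ with $\zeta_1\in I_j$ has height at most $4^{-l-1}$. Since the subdivisions are nested, its horizontal projection lies in the convex hull of the subarc under this edge. Hence

$$\langle d_j,\zeta-b_j\rangle\le\frac1{Q^2}-\frac{16^{-l}}{8Q}<0.$$

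This proves (4.8). By compactness, its last inequality persists when $I_j$ is replaced by a suitable compact interval $J_j$ containing $I_j$ in its interior.

**Step 3: the perturbation.** Fix a smooth convex function $\Psi:\mathbb R\to\mathbb R$ with bounded second derivative, such that $\Psi=0$ on $(-\infty,0]$ and $0<\Psi'\le1$ on $(0,\infty)$. We construct $g_j$ so that it vanishes near $K_j$.

At stage $j$ we require that (S2) hold, that the first coordinate of $a_{j-1}$ be interior to $J_j$, and that (4.8) hold with $m_j,J_j$ in place of $d_j,I_j$. These are open conditions on $a_{j-1}$. By the earlier stages they hold when $a_{j-1}=b_{j-1}$, since $[b_{j-1},b_j]\subset K_i$ for $i\le j-2$. So they hold when $c_{j-1}$ is small.

Choose a smooth function $\omega_j:\mathbb R\to[0,3]$ that vanishes near the range of $\zeta_1$ on $[a_{j-1},b_j]$ and equals $3$ outside $J_j$. Put

$$g_j(\zeta)=\Psi'\big(\langle m_j,\zeta-b_j\rangle-\omega_j(\zeta_1)\big),\qquad\chi_j(x)=\Psi\big(\langle m_j,\zeta-b_j\rangle-\omega_j(s/k)\big).$$

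Then (S1) holds. The argument of $\Psi'$ is negative on $K_j$, by (4.8) and because $B$ has diameter $2$. So $g_j$ vanishes near $K_j$, and the construction can be continued.

The function $\chi_j$ has bounded gradient and vanishes for $\|\zeta\|\le\langle m_j,b_j\rangle$, which is a positive number. Its Hessian is the sum of a bounded positive semidefinite matrix and a bounded multiple of $\mathbf e\mathbf e^{\mathsf T}$. In Lemma 4.2 we may therefore take the $c_j$ so small that $E=\sum_jc_j\nabla\chi_j$ is of class $C^1$ and satisfies

$$\begin{gathered}\|E(x)\|+\|E'(x)\|\le\tfrac14k^3\min\{1,\|\zeta\|^2\},\\ E'(x)=P(x)+\tau(x)\mathbf e\mathbf e^{\mathsf T},\qquad0\preceq P(x)\preceq k^2I,\qquad|\tau(x)|\le k^2.\end{gathered} \tag{4.9}$$

Define $A=A_0-E$. By (4.6), (4.9) and Lemma 2.5, $A$ is pseudo-monotone.

**Step 4: $A$ is nonexpansive.** Put

$$a=\Phi_s+\tau\in[0.49,1.01],\qquad h=\langle R\xi',\xi'\rangle,\qquad W=a\sigma^2+\tfrac12h+\langle P\xi,\xi\rangle.$$

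Both $|\langle\nu,\xi'\rangle|$ and $\|R\xi'\|$ are at most $\sqrt h$. By (4.5) and (4.9), the Jacobian of $M=I-A$ satisfies

$$\begin{aligned}\langle M'\xi,\xi\rangle&\ge W-k^2|\sigma|\sqrt h\ge0.99\,W,\\ \|M'\xi\|&\le\|\mathbf e\|\,a|\sigma|+0.501\sqrt h+k\sqrt{\langle P\xi,\xi\rangle}\le\sqrt{1.52\,W},\end{aligned}$$

where the last step is the Cauchy–Schwarz inequality. Thus, almost everywhere,

$$\|A'\xi\|^2=\|\xi\|^2-2\langle M'\xi,\xi\rangle+\|M'\xi\|^2\le\|\xi\|^2.$$

**Step 5: the iterates.** For $|v|\le2k$ we have $M(v,0)=v\mathbf e+(0,80,0,0)$. So $A(v,0)$ is orthogonal to $C$, and $(v,0)\in\Omega$.

For $\zeta\in\overline O$ we have $E(0,\zeta)=\theta\mathbf e+(0,G\zeta)$ with $|\theta|\le k^3$. Therefore

$$M(0,\zeta)=(k\zeta_1+\theta)\mathbf e+(0,G\zeta)+(0,80,0,0).$$

Since $|k\zeta_1+\theta|\le2k$, it follows that

$$U(0,\zeta)=(k\zeta_1+\theta,0),\qquad F(0,\zeta)=(0,G\zeta).$$

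So Algorithm 3.1 started at $(0,b_0)$ follows the orbit of $G$. Infinitely many vertices $b_j$ have first coordinate $0.6$, and infinitely many have first coordinate $0.8$. By (4.1), the Cesàro means of $\{x_n\}$ do not converge. The first coordinates of the means of $\{u_n\}$ and $\{w_n\}$ have lower limit at most $0.6k+k^3$ and upper limit at least $0.8k-k^3$, so these means do not converge either. □

## 5. CONCLUSIONS

For monotone and sequentially weakly continuous operators, the inertial normal S-type Tseng algorithm can be run with step size exactly $1/L$ under (C1) and (C2), provided that the projected points are taken as its output. The reason is that the shadow of each fixed point of the Tseng operator is the nearest solution.

Below $1/L$, either monotonicity or finite dimension is enough for weak convergence on solvable pseudo-monotone problems. At $1/L$, the two together are enough, but neither is enough alone, even after averaging.

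We have not decided whether $\{x_n\}$ itself converges for monotone problems in finite dimension, or whether Theorem 3.6 extends to Tseng's method with constraints.
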